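# An Approximation Scheme for Multicommodity Buy-at-Bulk in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the uniform multicommodity buy-at-bulk problem, prescribed amounts of traffic must be routed between pairs of points of a finite metric space. An edge carrying traffic $x$ costs $f(x)$ per unit length, where $f$ is concave and nondecreasing. We give a randomized algorithm that, in metrics of doubling dimension $d$, finds a $(1+\varepsilon)$-approximate solution in time $F(\varepsilon,d)\,n^{O(1)}$. The demands are arbitrary and $f$ is part of the input. The best published ratio we know of is $O(\log n)$, even in the plane. We also show that the problem is APX-hard on series-parallel graphs, so planarity cannot replace bounded dimension.

The algorithm descends from the portal method of Arora, Raghavan and Rao, and like theirs it needs no patching lemma. The new ingredient is that a near-optimal solution looks one-dimensional at all but $O((\log\log n)^3)$ scales on average.

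## 1 Introduction

In the buy-at-bulk problem we must connect given pairs of points by paths, and traffic becomes cheaper per unit when it shares an edge. Gilbert [20] studied the problem in the plane in 1967. Constant $f$ gives the Steiner forest problem, and $f(x)=\min(x,M)$ gives the rent-or-buy problem.

Arora's scheme for the traveling salesman problem [4] uses two facts. The objective is a sum of lengths, and a solution can be patched so that it crosses a boundary only a few times. Arora, Raghavan and Rao [5] showed that for the planar $k$-median problem one can do without patching, and they proposed carrying this idea to other geometric problems. They keep $O(\log n)$ portals on each square. Their table has polynomial size because it records only distances to the nearest facility, and these vary slowly along a one-dimensional boundary.

Buy-at-bulk has neither of Arora's two properties. The compression of [5] is also unavailable, since each commodity has its own destination. We show that a polynomial-time approximation scheme nevertheless exists, and that it needs no geometry beyond a packing bound.

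**Related prior work:** In general metrics, Awerbuch and Azar [6], combined with the tree embeddings of [18], give an $O(\log n)$-approximation. Gholami and Hajiaghayi [19] recently obtained a logarithmic ratio for nonuniform costs as well. Andrews [3] proved that, under a standard complexity assumption, no ratio $O(\log^{1/4-\gamma}n)$ with $\gamma>0$ is possible. Constant ratios are known for a single sink [22] and for multicommodity rent-or-buy [24].

For Euclidean inputs, Czumaj et al. [17] gave quasi-polynomial schemes for source-to-sink variants with polynomially bounded total demand. See [1] for a related capacitated problem. The special case of Steiner forest has an approximation scheme in the plane [12], in planar graphs [11], and in doubling metrics [14, 8]. Approximation schemes in doubling metrics begin with Talwar's quasi-polynomial algorithms [25]. Polynomial time was reached for the TSP by Bartal, Gottlieb and Krauthgamer [9], and near-linear time for $k$-median by Cohen-Addad, Feldmann and Saulpic [16].

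### 1.1 The problem and the results

**Buy-at-bulk problem:** The input consists of a finite metric space $X$ with distances $|xy|$, commodities $(s_i,t_i,w_i)$ with demands $w_i>0$, and nonzero pairs $(\sigma_t,\delta_t)$ of nonnegative numbers, called *cables*. Put $f(0)=0$ and
$$f(x)=\min_t(\sigma_t+\delta_tx)\qquad(x>0).$$
Choose an $s_i$–$t_i$ path in $X$ for every $i$ so as to minimize $\sum_e|e|f(x_e)$, where $x_e$ is the total demand using the edge $e$.

We let $n$ bound the numbers of points, commodities and cables, and we count arithmetic operations at unit cost. An arbitrary concave nondecreasing $f$ can be put in this form, losing a factor $1+O(\varepsilon)$, by interpolating it at powers of $1+\varepsilon$ that cover the intervals $[w_i,nw_i]$. The space has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius.

**Theorem 1** *There are a function $F$, an absolute constant $c$ and a randomized algorithm with the following property. Given $\varepsilon>0$ and a buy-at-bulk instance of doubling dimension at most $d$, the algorithm runs in time $F(\varepsilon,d)\,n^c$. With probability at least $1-1/n$ it returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

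**Theorem 2** *For some $\varepsilon_0>0$ it is NP-hard to approximate buy-at-bulk within $1+\varepsilon_0$ in shortest-path metrics of series-parallel graphs. This holds with unit lengths, unit demands and the single cable $f(x)=1+x$.*

The function $F$ is very large, and we do not try to optimize it.

### 1.2 Techniques

The proof of Theorem 1 has three steps.

First, we replace each commodity by a chain of local *tasks*. A task asks only for a path out of a ball, or between two nearby small balls. The paths chosen for consecutive tasks need not meet. The Backbone Lemma shows that they can be joined afterwards, at all scales together, for an $\varepsilon$ fraction of the cost. Once the commodities are replaced, only $O(\log n)$ paths pass through any point.

Second, the same lemma makes each path one-dimensional, in the sense of covering numbers. We then rank the paths at random. As a neighborhood of a point grows, the best-ranked path meeting it changes only $O(\log\log n)$ times in expectation. So at most scales the solution stays very close to a few *leading* paths.

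Third, we cut the space by random balls and charge for detours as in [5]. We need finely spaced portals only where a leader meets the boundary. The exceptional scales are so few that coarse portals suffice for them. The interface of a region then takes $(\log\log n)^{O(d)}$ bits.

Several ingredients are borrowed. Sampling radii and letting the dynamic program choose among them is from [9]. Paying separately for badly cut objects is from [16]. The record-counting argument is that of Cohen's least-element lists [15], also used in [18]. Merging components at the expense of the narrower one is familiar from Steiner forest algorithms [23]. Lemma 4 is related to light spanners in doubling metrics [21, 13] and to spanners of lightness close to one [7]; we prove the version we need.

## 2 Cables and the backbone argument

We assume that $1/\varepsilon\ge4$ is a power of two, and we aim for a ratio $1+O(\varepsilon)$ with an absolute constant. *All other constants, including those in $O(\cdot)$, may depend on $\varepsilon$ and $d$.* Since $n$ is only an upper bound, we may take it larger than any such constant. "Polynomial time" refers to an absolute exponent. Logarithms are binary, and $B(z,r)$ is a closed ball.

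We assume that distances between distinct points exceed 4 and are at most $2^{O(\log n)}$ (see Section 3.4.3). We use the dimension only through the *packing bound*: for $R\ge r$, a ball of radius $R$ contains at most $(2R/r)^{O(d)}$ points that are pairwise more than $r$ apart.

The function $f$ is subadditive, and $f(\alpha x)\le\alpha f(x)$ for $\alpha\ge1$. A *cabled network* is a multigraph on $X$ with a cable on each edge. Its *building cost* is $\sum\sigma_e|e|$. The *toll* of a walk is the sum of $\delta_e|e|$ along it. If amounts $w_i$ are sent along walks $P_i$, their *price* is the building cost plus $\sum_iw_i\,\mathrm{toll}(P_i)$. The cost of the flow is at most its price. The two are equal if we keep only the used edges and give each its best cable.

The cables form a *ladder* if $\sigma_{t+1}\ge(1+\varepsilon)\sigma_t$ and $\delta_{t+1}<\delta_t$ for all $t$. We call $t$ the *type* of a cable. Rounding each positive $\sigma_t$ up to a power of $1+\varepsilon$ and deleting dominated cables produces a ladder, at a loss of $1+\varepsilon$.

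**Lemma 3** *Suppose amounts $w_i$ are sent along paths at total cost $Z$, and no edge lies on more than $P\ge2$ paths. For $b\in\{0,\dots,1/\varepsilon-1\}$, group the paths by the value of $\lfloor\varepsilon(\lfloor\log_{P/\varepsilon}f(w_i)\rfloor+b)\rfloor$. Within a group, the values $f(w_i)$ differ by a factor of at most $(P/\varepsilon)^{1/\varepsilon}$. For some $b$, the separate costs of the groups sum to at most $(1+2\varepsilon)Z$.*

**Proof:** The first claim is immediate. Call $\lfloor\log_{P/\varepsilon}f(w_i)\rfloor$ the band of path $i$, and let $\beta$ be the highest band on an edge $e$. The paths on $e$ of band at most $\beta-2$ have $\sum f(w_i)\le\varepsilon f(x_e)$. For random $b$, bands $\beta-1$ and $\beta$ fall into different groups with probability $\varepsilon$. Each group pays at most $f(x_e)$ per unit length. ∎

### 2.1 The backbone argument

We write $|H|$ for the total length of a graph or tree $H$, and $d_H$ for its path metric.

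**Lemma 4** *For every $\eta>0$ there is a constant $C$ such that the following holds. In polynomial time, any connected graph $H$ on a set $V\subseteq X$ can be extended, by edges on $V$ of total length at most $\eta|H|$, to a graph $G$ with $d_G(x,y)\le C|xy|$ for all $x,y\in V$.*

**Proof:** We regard graphs as continuous spaces, with each edge an interval. We maintain a scale $\mu$, a metric tree $T$, and a 1-Lipschitz map from $T$ into the current graph $G$. Each $x\in V$ has a proxy $\hat x\in T$ whose image is within $G$-distance $\mu$ of $x$. Thus $d_G(x,y)\le d_T(\hat x,\hat y)+2\mu$. Initially $G=H$, $\mu=1$, and $T$ is a spanning tree of $H$.

Let $\lambda=\Gamma\mu$, where $\Gamma\ge3$ is a large constant. If $T$ has diameter at most $2\lambda$, then all $G$-distances on $V$ are at most $3\lambda$, and we stop. Otherwise we perform the following round. Call a pair $x,y$ *short* if $|xy|\le\mu$, and *violated* if in addition $d_G(x,y)>15\lambda$.

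*Pruning.* Let $T^\circ$ be the set of midpoints of paths of length $2\lambda$ in $T$. It is a subtree, and every point of $T$ is within $\lambda$ of it. Put $\nu=|T|-|T^\circ|$. Each leaf of $T^\circ$ has its own branch of length at least $\lambda$ outside $T^\circ$. Mark the leaves and branch points of $T^\circ$; there are at most $2\nu/\lambda$ of them.

*Exchanges.* Start with $U=T^\circ$. We shall delete from $U$ open intervals of $T^\circ$ of length $8\lambda$ that contain no marks, and mark their ends. New edges will be attached only at marks. Hence marks are never deleted, and every point of $T$ stays within $T$-distance $5\lambda$ of $T^\circ\cap U$.

Suppose $x,y$ is violated and $\hat x$ is at $T$-distance more than $9\lambda$ from every mark. Choose $x'\in T^\circ$ within $\lambda$ of $\hat x$, and $y'\in T^\circ\cap U$ within $5\lambda$ of $\hat y$. Then $d_T(x',y')>15\lambda-2\mu-6\lambda>8\lambda$.

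The points of $T^\circ$ within $8\lambda$ of $x'$ form an unmarked interval. It is intact in $U$ and has no new edge attached. So the $U$-path from $x'$ to $y'$ begins with a piece of this interval of length $8\lambda$. Delete the interior of that piece, and mark its two ends and $y'$. Add $xy$ to $G$, and add to $U$ an edge $x'y'$ of length $7\lambda$. This edge can be mapped into $G$, because the images of $x'$ and $y'$ are now within $6\lambda+3\mu\le7\lambda$. The space $U$ is still a tree, and it is shorter by $\lambda$.

Repeat as long as possible, say $s$ times. Put $\Delta=|T|-|U|=\nu+s\lambda$. There are now at most $3\Delta/\lambda$ marks.

*The remaining pairs.* For a mark $v$, let $S_v=\{x\in V:d_T(\hat x,v)\le9\lambda\}$. This set has $G$-diameter at most $19\lambda$. Both points of each remaining violated pair lie in such sets. Ignore the empty sets, and choose a representative point in each of the others. Call marks $v,v'$ adjacent if some $x\in S_v$ and $y\in S_{v'}$ have $|xy|\le\mu$. Their representatives are then within $39\lambda$.

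For each point $z$ of a $\lambda$-net of $V$, consider the marks whose representatives are within $40\lambda$ of $z$. Take a breadth-first forest of the adjacency graph on these marks, and add to $G$ one witnessing edge $xy$ for each forest edge. Every adjacent pair is considered for some $z$, and each mark for at most $2^{O(d)}$ points $z$.

On a shortest path of the adjacency graph, nonconsecutive marks have representatives more than $\mu$ apart. By packing, the forests have depth $\Gamma^{O(d)}$. Hence every short pair now has $G$-distance at most $\Gamma^{O(d)}\mu$.

The round adds length at most $\mu(s+2^{O(d)}\Delta/\lambda)$, which is at most $\eta\Delta$ for large $\Gamma$. We continue with $U$ in place of $T$ and $6\lambda$ in place of $\mu$, moving the proxies accordingly. The values $\Delta$ sum to at most $|H|$.

A pair that first becomes short at scale $\mu$, or is not yet handled when we stop at scale $\mu$, has $|xy|>\mu/(6\Gamma)$. This gives the stretch bound. There are $O(\log n)$ rounds, and each exchange adds a new edge on $V$, so the time is polynomial. ∎

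From now on $\eta=\varepsilon^2/24$, and $C\ge1/\varepsilon$ is the corresponding constant.

Consider a network cabled from a ladder, and let $H_t$ be the set of its edges of type at least $t$. An *arc* is a simple path that starts at a vertex and may stop inside an edge. The *type* of an arc of length $r$ is the largest $t$ such that at most $\eta r$ of its length lies outside $H_t$. At least $\eta r$ of its length then has type at most $t$, so
$$\text{an arc of length $r$ and type $t$ has toll at least }\eta\delta_tr.\tag{1}$$

**Lemma 5 (Backbone Lemma)** *Given such a network and a list of arcs, we can in polynomial time add cabled edges, raising the building cost by a factor of at most $1+\varepsilon$, and define vertex sets $V(t,r)$, decreasing in $r$, with these properties.*

*(a) Every listed arc of length $r$ and type at least $t$ contains a vertex of $V(t,r)$.*

*(b) Suppose $u,v\in V(t,r)$ are joined by a walk in $X$ with at most $4\eta r$ of its length outside $H_t$. Then the new network has a $u$–$v$ path of length at most $C|uv|$, with all edges of type at least $t$ and all vertices in $V(t,r)$.*

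**Proof:** We treat each $t$ separately. Start from the graph $H_t$ on all vertices; every edge we add has type $t$.

Consider the listed arcs of type at least $t$. If one stops inside an edge not in $H_t$, trim off that partial edge, but keep referring to the original length. Go through the arcs by decreasing length, and select each one that is disjoint from those already selected. The selected lengths sum to at most $|H_t|/(1-\eta)\le2|H_t|$. Add copies of the edges of selected arcs that are missing from $H_t$. These have length at most $2\eta|H_t|$.

The *width* of a component is the greatest length of a selected arc in it, or 0 if there is none. Each arc considered meets a selected arc that is at least as long, either at a vertex or inside an edge of $H_t$. So it has a vertex in a component whose width is at least its length.

Suppose that, for some $r>0$, two components of width at least $r$ are joined by a walk with at most $4\eta r$ of its length outside $H_t$. Add the missing edges of that walk. The sum of all widths falls by at least $r$. Repeating this as long as possible therefore adds length at most $8\eta|H_t|$.

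Finally apply Lemma 4 to each component, and let $V(t,r)$ be the union of the components of width at least $r$. Then (a) and (b) hold. We have added length at most $12\eta|H_t|$. Since the $\sigma_t$ grow geometrically, $\sum_t\sigma_t|H_t|$ is at most $2/\varepsilon$ times the original building cost. The relative increase is thus at most $24\eta/\varepsilon=\varepsilon$. ∎

### 2.2 Joining and thinning paths

Both lemmas of this section concern a network cabled from a ladder.

**Lemma 6** *There is a constant $K\ge64$, a power of two, with the following property. Suppose we are given pairs $(P,Q)$ of simple paths. For each pair there are a point $s$ and a radius $r_0>0$ such that both paths start within $r_0$ of $s$ and end at distance at least $Kr_0/32$ from $s$. Then in polynomial time we can raise the building cost by a factor of at most $1+\varepsilon$ so that, for every pair, some vertex of $P$ is joined to some vertex of $Q$ by a path of toll at most $\varepsilon(\mathrm{toll}(P)+\mathrm{toll}(Q))$.*

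**Proof:** Let $M=\lceil9C/(\eta\varepsilon)\rceil$ and $K\ge64(4/\eta)^M$. For $1\le i\le M$, put $r_i=(4/\eta)^ir_0$. Let $P_i$ be the arc of $P$ of length $r_i$ that starts at the last vertex of $P$ in $B(s,\eta r_i)$. It exists because $P$ ends at distance at least $2r_M$ from $s$. Define $Q_i$ in the same way.

If $P_i$ uses an edge $e$ with $|e|\le r_i$, then both ends of $e$ lie within $3r_i<\eta r_{i+1}$ of $s$. So no later arc uses $e$. The arcs with $r_i<|e|$ have total length at most $2|e|$. Hence $\sum_i\mathrm{toll}(P_i)\le3\,\mathrm{toll}(P)$, and similarly for $Q$. Choose $i$ with
$$\mathrm{toll}(P_i)+\mathrm{toll}(Q_i)\le\tfrac3M\bigl(\mathrm{toll}(P)+\mathrm{toll}(Q)\bigr).$$

List these two arcs for every pair, and apply Lemma 5. Let $t$ be the smaller of their types. By (a) they contain vertices $u,v\in V(t,r_i)$. Walk from $u$ back to the start of $P_i$, jump to the start of $Q_i$, and continue to $v$. This walk has length at most $3r_i$, of which at most $4\eta r_i$ is outside $H_t$. By (b) there is a $u$–$v$ path of toll at most $3C\delta_tr_i$. By (1), this is at most $(3C/\eta)(\mathrm{toll}(P_i)+\mathrm{toll}(Q_i))$, and the claim follows. ∎

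**Lemma 7** *Suppose the ladder has $\kappa$ types, and we are given simple paths, each with a radius $\rho\ge1$ that is a power of two. After raising the building cost by a factor of at most $1+\varepsilon$, we can replace each path by one with the same ends and no larger toll, whose new edges have length at most $C\rho$. Moreover, for $1\le r\le R\le\rho$,*
$$\text{any ball of radius $R$ holds $O(\kappa R/r)$ vertices of the path that are pairwise more than $r$ apart.}\tag{2}$$

**Proof:** Apply Lemma 5 to all arcs of the given paths whose length is a power of two. We modify each path separately, in stages $r=\rho,\rho/2,\dots,1$.

During the process the path is a walk made of original and inserted edges. Some inserted edges are *dummy loops*, which have a positive length and a type but are never built. Each inserted edge has a *nominal type*, at most its true type, and we compute tolls from nominal types. In stage $r$ we maintain this invariant:

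> An inserted edge of nominal type $t$ has its ends in $V(t,r)$. From it, the walk continues on inserted edges of nominal type $t$ up to and including a dummy loop of length at least $r$.

A *segment* is a part of the walk of length $2r$ that starts at a vertex. We give it a type $t$ and a *designated* vertex in $V(t,r)$ as follows.

- If its first half uses only original edges, that half is a listed arc. Take the type of that arc and a vertex supplied by (a).
- Otherwise take the nominal type and the tail of its first inserted edge.

By (1) or by the invariant, the segment has toll at least $\eta\delta_tr$.

Let $M=\lceil2C/\eta\rceil$. Suppose that $M+2$ nonoverlapping segments have the same type $t$, and that their designated vertices are pairwise within $\eta r$. Let $u$ and $v$ be the designated vertices of the first and the last. Replace the walk between them by the path from (b), followed by a dummy loop of length $r$ at $v$, all of nominal type $t$.

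This step removes all edges of the $M$ middle segments and inserts length at most $2Cr$. So the toll does not rise, and the length falls by at least $r$. The invariant is preserved. Indeed, if the edge before $u$ is inserted and is not a loop, then the edge after $u$ was inserted with the same nominal type. In that case $u$ was designated by the second rule, and this type is $t$. The stage ends when no step is possible.

To prove (2), we may assume that $R$ is a power of two. Fix a point $z$, and define a sum over the edges of the walk:
$$\Psi=\sum_e\min(|e|,R)\,\exp\bigl(-|z\;\mathrm{tail}(e)|/(CR)\bigr).$$

Consider the end of stage $R$. In any ball of radius $R$, greedily choose nonoverlapping segments that start in the ball. By packing and the stopping rule, there are $O(\kappa)$ of them. Every edge with its tail in the ball starts in one of them, or in a final piece shorter than $2R$. These edges therefore have $\sum\min(|e|,R)=O(\kappa R)$. Summing over shells around $z$ gives $\Psi=O(\kappa R)$.

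A step in a later stage $r\le R/2$ removes edges with $\sum\min(|e|,R)\ge2Mr$ and inserts length at most $2Cr$. All the tails concerned are within $Cr$ of $u$, so their exponential weights differ by a factor less than 3. Since $M\ge3C$, the step does not increase $\Psi$.

Now take vertices of the final walk in $B(z,R)$ that are pairwise more than $r$ apart. The balls of radius $r/2$ around them are disjoint, and the walk leaves all but at most one of these balls. Each ball that it leaves contributes $\Omega(r)$ to $\Psi$. This proves (2). Finally erase all loops and cycles. ∎

## 3 Structure theorem and algorithm

### 3.1 From commodities to local tasks

Section 3.4.3 justifies two further assumptions. Every commodity has length $\ell_i=|s_it_i|\ge n^3$. Also, for each power of two $r$ needed below, every vertex of some fixed optimal solution has a point of $X$ at distance exactly $r$. We call the edge to that point a *stub*.

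Choose nets $X=N_0\supseteq N_1\supseteq\dots\supseteq N_J$, where $N_j$ is a maximal subset of $N_{j-1}$ with pairwise distances above $2^j$. Here $2^J$ is at least the diameter, $J=\Theta(\log n)$, and $J+1$ is a power of two. Give each point of $N_{j-1}$ a parent in $N_j$ within distance $2^j$.

Let $\pi_j(x)$ be the ancestor of $x$ in $N_j$, so that $|x\,\pi_j(x)|\le2^{j+1}$. The points with a common value of $\pi_j$ form a *cell* of level $j$. For $j<0$, put $N_j=X$ and $\pi_j(x)=x$.

Put $D=16K/\varepsilon$ and $L=(1+\log D)/\varepsilon$. Fix a residue modulo $L$, and call the levels $j\ge1$ with this residue *active*. The *top level* $j_i$ of commodity $i$ is the largest active $j$ with $D2^j\le\ell_i$. At an active level $j$, with $a=2^j$, we form two kinds of tasks.

- **Escape tasks.** Group the endpoints $s$ of the commodities with $j_i>j$ according to $z=\pi_j(s)$. Each group is a task with one *source* $z$ and *radius* $\rho=K2^La$.
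- **Pair tasks.** Group the commodities with $j_i=j$ according to $(z,z')=(\pi_j(s_i),\pi_j(t_i))$. Each group is a task with sources $z,z'$ and radius $\rho=2KD2^La$.

The *weight* $W$ of a task $\tau$ is the total demand of its members, and $j(\tau)$ is its level. Its *hull* is $B(z,2C\rho)$. By packing, a set of diameter $O(2^j)$ meets the hulls of $O(1)$ tasks of level $j$.

A point is *near* a source if it is within $6a$ of it. A point is *far* if it is more than $\rho/2$ from $z$. To *serve* a task we give, for each source, a path from a point near that source to a far point. A pair task may instead be served by a single path from near $z$ to near $z'$. These paths are called *routes*. The cost of a collection of routes is the cost of sending along each one the weight of its task.

The routes are *strict* if they meet these conditions with $3a$ in place of $6a$ and $\rho$ in place of $\rho/2$, and all their vertices except the far ends lie in $B(z,\rho)$.

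**Lemma 8** *For some residue, all tasks can be served by strict routes of total cost $(1+O(\varepsilon))\mathrm{OPT}$, where a task of radius $\rho$ uses only edges of length at most $\rho/\varepsilon$.*

**Proof:** Choose the residue at random. For each task, choose a member with probability proportional to its demand, and consider that member's optimal path.

From an endpoint $s$, start the route at the vertex just before the path first leaves $B(s,a)$. Stop at the first vertex outside $B(z,\rho)$. For a pair task do this from both ends, which gives two edge-disjoint routes. If the path of a pair task never leaves $B(z,\rho)$, use the part between the two starting vertices. If the last edge of a route is longer than $\rho/\varepsilon$, replace it by a stub of length $4\rho$ at its tail.

Given the residue, the expected flow is what we would get if each commodity sent its own demand along its own routes for all its tasks. So fix a commodity and an edge $e$ of its path. Let $r$ be the largest distance from $s_i$ reached by the path up to and including $e$.

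If $e$ is used by the pair task of level $j$, or by the level-$j$ escape from $s_i$, then $r>2^j$. In the second case we also have
$$r\le3\rho/\varepsilon=\tfrac3{16}D2^{j+L}<\ell_i/3.$$
The same holds from $t_i$. Hence escapes from opposite ends share no edge, and $e$ is used at most twice. It is used twice only if $r$, or its analogue for $t_i$, lies in $(2^j,D2^j]$ for some active $j$. This has probability at most $2\varepsilon$. By Jensen's inequality, the original edges have expected cost at most $(1+2\varepsilon)\mathrm{OPT}$.

The stubs that replace $e$ at one of its ends have lengths $4\rho$ for distinct powers of two $\rho<\varepsilon|e|$. Each carries expected flow at most $4x_e$. So the stubs have expected cost $O(\varepsilon)\mathrm{OPT}$. ∎

**Lemma 9** *From routes of cost $Z$ that serve all tasks, we can compute in polynomial time a solution of cost $(1+O(\varepsilon))Z+\varepsilon\,\mathrm{OPT}$.*

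**Proof:** Cable the routes from a ladder, at price at most $(1+\varepsilon)Z$. For commodity $i$, list the escape routes for $s_i$ by increasing level, then the one or two routes of its pair task, then the escape routes for $t_i$ by decreasing level.

Consecutive routes satisfy the hypothesis of Lemma 6. For routes of levels $j-L$ and $j$, take $s$ to be their common endpoint of the commodity, and $r_0=8\cdot2^j$. For two routes of a pair task of level $j$, take $s=s_i$ and $r_0=2D2^{j+L}$. Apply the lemma once, to all these pairs for all commodities.

Each commodity now travels along a subpath of each of its routes, and along the connections between them. Its toll is at most $1+2\varepsilon$ times the sum of the tolls of its routes. The weight of a task is the total demand of its members, so the price grows by a factor of at most $1+2\varepsilon$.

Finally join $s_i$ and $t_i$ to the first and last route by private edges of length at most $8\cdot2^L$. These cost $O(\sum_if(w_i))=O(\mathrm{OPT}/n^2)$, because $f(w_i)\ell_i\le\mathrm{OPT}$. ∎

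It remains to serve the tasks cheaply. Only $P=O(J)$ routes of Lemma 8 share an edge. By Lemma 3 we may divide the tasks into groups and serve each group separately. The algorithm tries all residues and all values of $b$.

Fix a group, and put
$$h=\lceil2\log J\rceil,\qquad g=\lceil4\log h\rceil.$$
Let $u$ and $U$ be the least and greatest values of $f(W)$ in the group, so that $U/u=2^{O(h)}$. Every edge used by the group has $u\le f(x_e)\le PU$. Delete the cables with $\sigma>PU$, raise every $\sigma$ to at least $\varepsilon u$, and form a ladder. This leaves $O(h)$ types and costs a factor $1+O(\varepsilon)$. For this group, $f$ now denotes the new, larger function.

For the analysis, apply Lemma 7 to the routes. Then restore strictness by cutting each route at its first vertex outside $B(z,\rho)$. A single route of a pair task that leaves this ball is cut from both ends and becomes two routes.

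The resulting *reference routes* are strict and lie in their hulls. They satisfy (2) with $\kappa=O(h)$, now for all $R\ge r\ge1$. Summed over the groups, they cost $(1+O(\varepsilon))\mathrm{OPT}$. In the fixed group, we write $x_e$ for their flow on $e$, and we put $c_e=|e|f(x_e)$ and $Z=\sum_ec_e$.

### 3.2 Leaders

Fix one endpoint $v_e$ of each edge of the reference routes. Let $j_e$ be the highest level of a task that uses $e$.

**Lemma 10 (Leader Lemma)** *Some cells can be marked so that the following hold.*

*(a) For $l\le i\le l+h$, a ball of radius $O(2^i)$ meets $O(h^22^{i-l})$ marked cells of level $l$.*

*(b) Let $b_e$ be the number of levels $l\in[0,j_e]$ at which the cell of $v_e$ is unmarked. Then $\sum_eb_ec_e=O(h^3)Z$.*

**Proof:** Rank the routes in uniformly random order. For a cell $Q$ and a dyadic interval $I$ of levels, let $\mathrm{best}(I,Q)$ be the first route, if any, that has its level in $I$ and a vertex in $Q$.

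For each $i$, write $\{i,\dots,J\}$ as a disjoint union of $O(\log J)=O(h)$ dyadic intervals. The *leaders* of a cell $Q$ of level $i$ are the routes $\mathrm{best}(I,Q)$ for these intervals $I$. Mark a cell of level $l\le J-h$ if it contains a vertex of a leader of its ancestor at level $l+h$.

The ball in (a) meets $O(1)$ cells of level $l+h$, and these have $O(h)$ leaders in all. By (2), each leader meets $O(h2^{i-l})$ cells of level $l$ near the ball. This proves (a).

For (b), fix $e$ and a dyadic interval $I$ containing $j_e$. For $l\le\min I$, consider the routes with level in $I$ that meet the level-$l$ cell of $v_e$. These sets are nonempty and increase with $l$. The largest has $O(J)$ members.

Order its members by when they enter. The best route can change only when a member outranks all earlier ones, and the $k$th member does so with probability $1/k$. So the expected number of changes is $O(\log J)=O(h)$. Since $O(h)$ dyadic intervals contain $j_e$, the expected number of levels at which any of them has a change is $O(h^2)$.

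Suppose that $l+h\le j_e$ and that no such level lies in $(l,l+h]$. Take the interval $I\ni j_e$ in the decomposition of $\{l+h,\dots,J\}$. Its best route in the level-$(l+h)$ cell of $v_e$ is also its best route in the level-$l$ cell. So the latter cell is marked. Each change excludes at most $h$ values of $l$, whence $\mathbf E\,b_e=O(h^3)$. Some ranking therefore satisfies (b). ∎

Call a task $\tau$ *good* if one of its routes has a vertex in a marked cell of level $j(\tau)$, and *bad* otherwise.

A strict route has length $\Omega(\rho)$, so $\rho f(W)=O(\sum c_e)$, where the sum runs over the edges of the route. An edge $e$ is used by $O(1)$ tasks of each level. It is used by bad tasks at no more than $b_e$ levels. Hence
$$\sum_\tau\rho_\tau f(W_\tau)=O(J)Z,\qquad\sum_{\tau\text{ bad}}\rho_\tau f(W_\tau)=O(h^3)Z.\tag{3}$$

### 3.3 Light layouts

For each $0\le j<J$ and $y\in N_j$, the algorithm samples $\lceil10\log n\rceil$ radii independently and uniformly from $[2^j,2^{j+1}]$.

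The whole space is the *region* of level $J$, and its center is the point of $N_J$. To *divide* a region $A$ of level $j+1$, choose one sampled radius for each of the $O(1)$ points $y\in N_j$ within $2^{j+1}$ of $A$. Assign each point of $A$ to the first $y$, in a fixed order, whose ball contains it. The nonempty parts are the children of $A$. They are regions of level $j$, with the points $y$ as centers.

A region of level $j$ has diameter at most $2^{j+2}$, so regions of level 0 are single points. Dividing recursively gives a *hierarchy*.

**Lemma 11** *The expected number of regions with a given level and center, over all hierarchies, is $2^{O(h^2)}$.*

**Proof:** Say that a ball *splits* a set if it contains some but not all of its points. A ball of level $i$ with a random radius splits a set of diameter $r$ with probability at most $r/2^i$.

A region of level $j$ with center $y$ is the intersection of $B(y,2^{j+1})$ with sampled balls and their complements, at most one for each net point of each level $i\ge j$. Only samples that split $B(y,2^{j+1})$ affect a nonempty intersection. Let $Y_{i,y'}$ be the number of such samples at $y'\in N_i$. Then there are at most $\prod(1+2Y_{i,y'})$ regions.

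The factors are independent. Only $O(1)$ per level can exceed 1, and $\mathbf EY_{i,y'}=O(2^{j-i}\log n)$. So the expectation is $2^{O((\log\log n)^2)}$. ∎

**Definition 1** A *layout* is a hierarchy together with the following data.

1. Each region of level $j$ has a set of *ports*, chosen among the points of $N_{j-h}$ within $2^{j+2}$ of its center. Ports of different regions count as different vertices.
2. The *local graph* of a region $A$ has as vertices the ports of $A$ and of its children. Some pairs of vertices are joined by cabled edges. In addition, two ports of a child $A'$ are joined by a *virtual edge* if the cabled edges of $A'$ and its descendants connect them. Its toll is the least toll of such a connection.
3. Each task $\tau$ has an extra vertex for each source and an extra vertex *out*, shared by all regions. For $\tau$, each local graph is extended by free edges from each source to the ports near it, and from *out* to the far ports. It also gets a *waiver edge* from each source to *out*. For each region $A$ of level at least $j(\tau)$, a set $E(\tau,A)$ of edges of this extended graph is chosen. In the disjoint union of these sets, every port has even degree and every source has odd degree.

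The *value* of a layout is its building cost, plus $W_\tau$ times the toll of each edge chosen for $\tau$, plus $4\rho_\tau f(W_\tau)$ for each waiver edge chosen for $\tau$.

A layout yields routes whose cost is at most its value. Indeed, by parity, a trail from a source can be continued until it reaches *out* or the other source. If it reaches *out*, a second source has such a trail in the remaining edges. Expand the virtual edges, and replace a waiver edge by a stub of length $4\rho$ at the corresponding endpoint of a member of the task.

The *signature* of $\tau$ at a region $A$ of level at least $j(\tau)$ is defined as follows. Count degrees in the sets $E(\tau,A')$, where $A'$ ranges over $A$ and its descendants. Add one to the degree of each source whose point lies in $A$. The signature is the set of sources and ports of $A$ whose count is odd.

**Definition 2** A layout is *$m$-light* if each region $A$, of level $j$ say, has at most $m$ ports and a list of at most $m$ tasks, such that:

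- every listed task has its level in $[j-h,j]$ and a hull that meets $A$;
- every unlisted task of level at most $j$ has empty signature at $A$;
- $E(\tau,A)$ is empty unless $\tau$ is listed at a child of $A$, or $\tau$ has level $j$ and its hull meets $A$.

**Theorem 12 (Structure Theorem)** *For some $m=h^{O(1)}$, with probability at least $1-n^{-8}$ over the sampled radii, the group has an $m$-light layout of value at most $(1+O(1/h))Z$.*

**Proof:** Call a reference edge $e$ *fine at level $i$* if $|e|\le2^{i-h}$ and the cell of $v_e$ at level $i-h$ is marked. Put $l(e,i)=i-h$ in this case, and $l(e,i)=i-g$ otherwise.

A ball of level $i$ *kills* a task $\tau$ if it splits the hull of $\tau$ and either $i>j(\tau)+h$, or $\tau$ is bad and $i>j(\tau)+g$.

*Choosing the radii.* The *charge* of a ball of level $i$ is the sum of:

- $8\cdot2^{l(e,i)}f(x_e)$ for each edge $e$ that it splits and that satisfies $\log|e|-3\le i\le j_e+h$;
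- $8\rho_\tau f(W_\tau)$ for each task $\tau$ that it kills.

At each level, only $O(1)$ balls can split a given edge or kill a given task. An edge fails to be fine at no more than $h+4+b_e$ levels in the stated range. By (3) and Lemma 10(b), the expected charges for uniform radii sum to
$$O\Bigl(\sum_ec_e\bigl(J2^{-h}+(h+b_e)2^{-g}\bigr)\Bigr)+O\bigl(J2^{-h}+h^32^{-g}\bigr)Z=O(Z/h).$$

The *load* of a ball of level $i$ is the sum of two counts:

- the marked cells of level $i-h$ that contain $v_e$ for some edge $e$ that is fine at level $i$ and split by the ball;
- the good tasks with level in $[i-h,i]$ whose hulls the ball splits.

By Lemma 10(a), there are $O(h^22^{i-l})$ candidates of level $l$. Each is counted with probability $O(2^{l-i})$. So the expected load is $O(h^3)$.

With probability at least $1/2$, a sampled radius has both charge and load at most four times their expectations. There are at most $n^2$ pairs $(j,y)$. So with probability at least $1-n^{-8}$, each of them has such a sample. Use these samples to build the hierarchy. The total charge is then $O(Z/h)$, and every load is $O(h^3)$.

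Serve each killed task $\tau$ by waiver edges, placing each one in the region of level $j(\tau)$ that contains its source. All signatures of $\tau$ are then empty, and the charges pay for the waivers. We say that the other tasks *survive*.

*Lifting the edges.* Let $e=uv$ be used by a surviving task. Let $i$ be the highest level at which $u$ and $v$ lie in different regions. One of the balls dividing their common parent splits $e$, and hence splits the hull of the task. Therefore $i\le j_e+h$. The diameter of the parent gives $i\ge\log|e|-3$.

Put $l=l(e,i)$. For each $j\le i$, make $\pi_{\min(j,l)}(u)$ a port of the level-$j$ region of $u$, and do the same for $v$. Join consecutive ports, and join the two ports at level $i$. This gives a path from $u$ to $v$ through the local graphs, of length at most $|e|+8\cdot2^l$. The extra length is covered by the charge of the splitting ball.

Send the surviving routes along these paths, and give each used edge its best cable. By subadditivity, the price and the waivers together come to at most $(1+O(1/h))Z$.

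*Lifting the routes.* Consider a lifted route of a task of level $j$, with $a=2^j$. Its two ends lie in different regions of level $j-1$. Trim it so that it starts and ends at ports of these two regions. Each end moves by at most $3a$. Since the route was strict, the new ends are near or far as required. Attach them by free edges in the parent regions.

Every maximal subwalk in the local graphs of a level-$(j-1)$ region and its descendants now runs between ports of that region. Replace it by a virtual edge, or by nothing if it is closed. Finally, reduce the multiplicities of the edges of each task modulo 2. These steps do not increase the value, and they establish the parity conditions.

*Lightness.* At a region $A$ of level $j$, list the surviving tasks of level at most $j$ whose hulls are split by $A$. Any other surviving task of level at most $j$ has its hull inside $A$ or disjoint from $A$, so its signature is empty.

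If $j>j(\tau)$ and $E(\tau,A)$ is nonempty, then some edge of a route of $\tau$ leaves a child of $A$. So $\tau$ is listed at that child. If $j=j(\tau)$ and $E(\tau,A)$ is nonempty, then the hull of $\tau$ meets $A$.

The hull of a listed task $\tau$ is split by a ball of some level $i\ge j$ that was used to divide an ancestor of $A$. There are $O(1)$ such balls per level. Since $\tau$ survives, $j\le i\le j(\tau)+h\le j+h$. If $\tau$ is good, it is counted in the load of one of these $O(h)$ balls. If it is bad, then $j(\tau)\ge j-g$, and by packing there are $2^{O(g)}$ such tasks. The list therefore has $O(h^4)+2^{O(g)}=h^{O(1)}$ members.

Similarly, at most $2^{O(g)}$ ports of $A$ belong to $N_{j-g}$. Every other port comes from an edge that is fine at its separating level $i$, where $j\le i\le j+h$. Such a port is a point of $N_{i-h}$ within $O(2^{i-h})$ of a cell counted in the load of one of the same $O(h)$ balls. So there are $O(h^4)$ of these ports. ∎

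### 3.4 The dynamic program

We now find an $m$-light layout whose value is within $1+O(\varepsilon)$ of the minimum.

#### 3.4.1 The table

We compute tolls between ports from the bottom up. At each level we round positive finite values up to a power of $1+\varepsilon/J$. The accumulated error is a factor $1+O(\varepsilon)$.

A true toll is $0$, or $\infty$, or lies between $\delta_t$ and $2^{O(\log n)}\delta_t$ for one of the $O(h)$ types $t$. So only $O(hJ^2)=2^{O(h)}$ rounded values are needed.

An entry of the table is indexed by:

- a region $A$, with its level and center;
- a set of at most $m$ ports;
- for each pair of ports, the rounded toll between them inside $A$;
- a list of at most $m$ tasks, each with a signature.

The entry stores the least value of a partial layout on $A$ and its descendants that has these data and satisfies the parity conditions at all ports of proper descendants.

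By packing, there are $2^{O(h)}$ candidates for a port or for a listed task. Each region therefore has $2^{h^{O(1)}}$ entries.

#### 3.4.2 Filling in the table

A region of level 0 has at most one port and no tasks, and its entries are zero. For a region $A$ of level $j>0$, we enumerate:

- a division of $A$, and an entry for each child;
- the ports and the list of $A$;
- a cable, or no cable, for each pair of vertices of the local graph;
- a set $E(\tau,A)$ for each task listed at a child, and for each of the $O(1)$ tasks of level $j$ whose hull meets $A$.

There are $2^{h^{O(1)}}$ combinations. For each one, shortest paths in the local graph give the tolls between the ports of $A$.

The signatures at the children and the sets $E(\tau,A)$ determine the parities at the children's ports and the signatures at $A$. We require those parities to be even, and the signatures of unlisted tasks to be empty. A task of level at most $j$ that was not enumerated has empty signature automatically.

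The value of the combination is the sum of the children's values and the local building cost, weighted tolls and waivers. We keep the least value for each entry. At the root we take the best entry with an empty list.

Since $h=O(\log\log n)$, we have $2^{h^{O(1)}}\le n$ once $n$ exceeds a constant depending on $\varepsilon$ and $d$. By Lemma 11, generating all regions from the top down and filling in the table take expected polynomial time.

#### 3.4.3 Initial normalization

It remains to justify our assumptions about the metric. Let $c^*=\max_if(w_i)\ell_i$, so that $c^*\le\mathrm{OPT}\le nc^*$. Route directly every commodity with $f(w_i)\ell_i\le\varepsilon c^*/n$. Group the others by Lemma 3 with $P=n$, trying every $b$. Within a group, the values $f(w_i)$ differ by a factor $2^{O(\log n)}$, and hence so do the lengths $\ell_i$.

An optimal solution for a group uses no edge longer than $nc^*/\min_if(w_i)$. Treat separately the components formed by the edges of at most this length. Scale each component so that its shortest commodity has length $n^4$. Its diameter is then $2^{O(\log n)}$. Also $\sum_if(w_i)\le\mathrm{OPT}/n^3$, where OPT now refers to this subinstance.

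Move every point by at most 5 to a maximal subset whose pairwise distances exceed 5. A solution has at most $n^2$ edges. So this step, and later reconnecting the original terminals, cost $O(\mathrm{OPT}/n)$.

To provide stubs, replace $X$ by $X\times\{0,8,16,\dots,2^{J_0}\}$ with the sum metric. Here $2^{J_0}$ is the first power of two above $n$ times the diameter, and the terminals lie at height 0. The packing bound persists, and there are $O(n\log n)$ points. Projection to $X$ does not increase cost. Hence the optimum is unchanged and is attained at height 0, where all the required stubs exist.

**Proof of Theorem 1:** Normalize the instance as above. For each subinstance, each residue and each grouping of the tasks, run the dynamic program on every group and combine the routes by Lemma 9. Keep the cheapest solution for each subinstance, and then the cheapest grouping of the commodities.

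For the right choices, Section 3.1 gives reference routes of total cost $(1+O(\varepsilon))\mathrm{OPT}$, in at most $n^2$ groups altogether. Theorem 12 holds for all of these groups with probability at least $1-n^{-6}$. In that case the output costs $(1+O(\varepsilon))\mathrm{OPT}$.

Stop the algorithm if it exceeds $n^2$ times the bound on its expected running time. Finally rescale $\varepsilon$. The factor $F(\varepsilon,d)$ comes from raising $n$ to the required constant. ∎

### 3.5 Related problems

#### 3.5.1 Free junctions in Euclidean space

For fixed $d$, Theorem 1 also gives a polynomial-time approximation scheme when junctions may be placed anywhere in $\mathbb R^d$.

Take a solution of cost $Z\le Z_0$, where $Z_0$ is the cost of routing every commodity directly. Fix its cables, and reroute along paths of least toll, breaking ties by a generic perturbation. Any two paths then meet in at most one subpath. After we straighten the stretches on which the set of commodities is constant, at most $2n^2$ edges remain.

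Let $\ell$ be the least commodity length. Suppose a junction is at distance $r$ from the nearest terminal. Every commodity through it has $f(w_i)(r+\ell)\le2Z$. So moving each junction by $\varepsilon(r+\ell)/n^3$ costs $O(\varepsilon)Z$ in total.

It therefore suffices to take for $X$ the terminals, together with grids of geometrically growing mesh around them, out to radius $Z_0/\min_if(w_i)$. The size of this set is polynomial in the length of the input.

#### 3.5.2 Cables with capacities

Suppose instead that cable $t$ has capacity $u_t$ and costs $c_t$ per unit length, and that we must buy whole copies to cover the flow on each edge. The concave function $\min_tc_t(1+x/u_t)$ lies between the resulting cost and twice that cost. Theorem 1 thus gives a $(2+\varepsilon)$-approximation for this version in doubling metrics.

#### 3.5.3 Series-parallel graphs

Like the hardness proof for prize-collecting Steiner forest in [10], our reduction starts from vertex cover in cubic graphs, which is APX-hard [2].

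**Proof of Theorem 2:** Let $(V,E)$ be a cubic graph. Take two hubs $\alpha,\beta$, and for each $v\in V$ a path $\alpha,v',v'',\beta$ of unit edges. This graph is series-parallel and bipartite. Create commodities $(\alpha,v')$ and $(v'',\beta)$ for each $v\in V$. Create one commodity $(u',v'')$ for each edge $uv\in E$, oriented arbitrarily.

By subadditivity, a solution in the shortest-path metric can be moved onto the graph at no extra cost. With $f(x)=1+x$, its cost is the number of edges used plus the sum of the path lengths.

A path that is not shortest is too long by at least 2. Move each commodity of the first kind to its direct edge, which requires at most one new edge each. All outer edges are now used. Then move each remaining commodity that is not on a shortest path to one, again with at most one new edge each. The cost does not rise.

The two shortest paths from $u'$ to $v''$ have length 3. One uses the middle edge of $u$, and the other uses the middle edge of $v$. So the used middle edges form a vertex cover $S$, and the cost is
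$$4|V|+3|E|+|S|=\tfrac{17}2|V|+|S|.$$
Conversely, every cover $S$ gives a solution of at most this cost. Every cover has at least $|V|/2$ vertices. A $(1+\varepsilon)$-approximation for buy-at-bulk therefore gives a $(1+18\varepsilon)$-approximation for vertex cover. ∎

## 4 Further work

The Leader Lemma uses little about buy-at-bulk. It needs only that the solution consists of local one-dimensional pieces, with few of each scale near any point. It may therefore apply to other problems that have no patching lemma.

Our dynamic program spends $n^{o(1)}$ expected time per net point, so a fast implementation of the Backbone Lemma is the main obstacle to an almost linear running time. We also leave open a deterministic algorithm with the running time of Theorem 1, and an approximation scheme for the capacitated cables of Section 3.5.2.
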